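# Sharp Universal Bounds on the Joint Noise of the Discrete Spectrum of a Multi-Soliton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive white Gaussian noise can perturb the eigenvalues of a $K$-soliton by amounts that grow exponentially with $K$. We ask whether such pulses remain bad when the eigenvalues and spectral amplitudes are considered jointly. We work to first order in the noise, with pure multi-solitons whose eigenvalues are simple. The joint covariance matrix is compared with the Cramér–Rao bound through $2K$ noise factors. We prove that their mean lies in $[1,2)$ for every such pulse, and that both constants are optimal. A nonlinear Fourier receiver therefore loses less than one bit per real parameter against maximum-likelihood estimation. For $K\operatorname{sech}t$, the loss per parameter tends to zero. For equal spectral amplitudes, and eigenvalues that mostly stay in a compact part of the upper half-plane, we find the limiting noise factors in closed form.

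## I. Introduction

The nonlinear Fourier transform (NFT) allows data to be carried by the eigenvalues $\lambda_k$ and spectral amplitudes $b_k$ of a multi-soliton [1]. García-Gómez and Aref [2] computed the first-order covariance matrix of these quantities under additive white Gaussian noise (AWGN), including the correlations between $\lambda_k$ and $b_k$. They observed that the eigenvalues of a 2-soliton are much noisier when $b_1$ and $b_2$ are in phase, and suggested avoiding fragile parameter choices.

Their joint matrix raises a question. *Can the volume of the whole noise ellipsoid be made large, or are large variances always offset by correlations?* Equivalently, how much can a receiver lose by reading only the discrete spectrum?

Correlations within the nonlinear spectrum have been used to improve detection [3], [4]. The uncertainty products of one soliton are known from quantum optics [5]. The fluctuations of the second- and third-order sech pulses were computed in [6], [7]. Kazakopoulos and Moustakas [8] note that the full NFT preserves noise volume, but this gives no upper bound for its discrete part. The closest uniform result we know is due to Koch and Tataru [9, Thm. 1.8]. It gives uniform transversality to the multi-soliton manifold for fixed $K$ and eigenvalues in a compact set, without explicit constants.

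We make two contributions. First, we bound the mean noise factor by $2$, with no dependence on $K$, $\lambda_k$ or $b_k$. For noise of spectral density $N_0$, this gives
$$N_0/4\le(\det\mathbf C)^{1/(4K)}<N_0/2,$$
where $\mathbf C$ is the first-order covariance matrix of the real and imaginary parts of $\lambda_k$ and $\log b_k$. Second, we analyze two families as $K\to\infty$. They show that the range $[1,2)$ of the mean noise factor cannot be narrowed at either end.

Sec. II defines the noise factors and Sec. III proves the universal bound. Secs. IV and V treat $K\operatorname{sech}t$ and pulses with equal amplitudes. Sec. VI gives examples and Sec. VII concludes.

*Notation:* $j^2=-1$. The superscripts $^*$, $^{\mathrm T}$ and $^{\mathrm H}$ denote the conjugate, transpose and conjugate transpose, also for integral kernels. We regard $L^2(\mathbb R)$ as a real Hilbert space with $\langle x,y\rangle=\Re\int x^*y$. The corresponding adjoint is $^\dagger$, and $J$ is multiplication by $j$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

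## II. System Model

### A. Multi-Soliton Pulses

The Zakharov–Shabat system is
$$\partial_t\mathbf v=\begin{pmatrix}-j\lambda&q\\-q^*&j\lambda\end{pmatrix}\mathbf v.\tag{1}$$
Throughout, the eigenvalues $\lambda_k=\xi_k+j\eta_k$, $1\le k\le K$, are distinct with $\eta_k>0$, and $b_k=e^{\kappa_k-j\alpha_k}$. Put $\beta_k=b_ke^{2j\lambda_kt}$.

The Darboux transform [10] gives a unique rational matrix $\mathbf D(t,\lambda)$ that equals the identity at $\lambda=\infty$, is contractive for $\Im\lambda>0$, is unitary for real $\lambda$, and satisfies
$$\det\mathbf D=a(\lambda)=\prod_k\frac{\lambda-\lambda_k}{\lambda-\lambda_k^*},\qquad \mathbf D(t,\lambda_k)\begin{pmatrix}1\\-\beta_k\end{pmatrix}=0.\tag{2}$$
The $K$-soliton is $q=2j\lim_{\lambda\to\infty}\lambda D_{12}$. Its left and right Jost solutions are
$$\mathbf v=e^{-j\lambda t}\mathbf D\,(1,0)^{\mathrm T},\qquad \boldsymbol\psi=e^{j\lambda t}\mathbf D\,(0,1)^{\mathrm T}.$$
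The matrix $\mathbf D$ tends exponentially to $\operatorname{diag}(1,a)$ as $t\to-\infty$, and to $\operatorname{diag}(a,1)$ as $t\to\infty$. For real $\xi$,
$$\frac{a'(\xi)}{a(\xi)}=2jL(\xi),\qquad L(\xi)=\sum_k\frac{\eta_k}{|\xi-\lambda_k|^2},\qquad\int L\,d\xi=\pi K.\tag{3}$$

### B. First-Order Perturbations

Let $\theta\in\mathbb R^{4K}$ list the $\xi_k,\eta_k,\kappa_k,\alpha_k$ in this order. Put $e_i=\partial q/\partial\theta_i$, and let $V$ be the real span of the $e_i$.

Let $A,B:L^2(dt)\to L^2(d\xi)$ have kernels $v_1(t,\xi)^2/\sqrt\pi$ and $v_2(t,\xi)^2/\sqrt\pi$. They are bounded, since each is a finite sum of Fourier transforms multiplied on both sides by bounded functions. Define
$$Rx=Ax^*+Bx.$$
We use three classical facts about a perturbation $x\in L^2$ of $q$ [10], [11].

**(P1) Variations.** To first order, $\delta\theta_i=\langle g_i,x\rangle$ for some $g_i\in L^2$, and $\delta b(\xi)=-\sqrt\pi\,a^*(\xi)(Rx)(\xi)$. With $\mathbf v$ evaluated at $\lambda_k$,
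$$\delta\lambda_k=-j\,\frac{\int(v_2^2x+v_1^2x^*)\,dt}{\int2v_1v_2\,dt},\qquad\Big|\int2v_1v_2\,dt\Big|=|b_ka'(\lambda_k)|.\tag{4}$$

**(P2) Canonical relations.** We have $2Jg_i=\sum_l\Omega_{il}e_l$, where $\boldsymbol\Omega=\begin{pmatrix}\mathbf 0&\mathbf 1\\-\mathbf 1&\mathbf 0\end{pmatrix}$ has blocks of size $2K$. In particular, $e_{\kappa_k}=2jg_{\xi_k}$ and $e_{\alpha_k}=2jg_{\eta_k}$.

**(P3) Completeness.** If $Rx=0$ and all $\langle g_i,x\rangle$ vanish, then $x=0$.

By construction, $\langle g_i,e_l\rangle=\delta_{il}$ and $Re_l=0$. Hence $\ker R=V$, and
$$\Pi x=\sum_i\langle g_i,x\rangle e_i$$
is the projection onto $V$ along $(JV)^\perp$.

### C. Noise Factors

Add circular AWGN of spectral density $N_0$ to $q$. The first-order covariance matrix of the NFT estimate of $\theta$, and the Fisher information matrix, are
$$\mathbf C=\tfrac{N_0}2\big(\langle g_i,g_l\rangle\big),\qquad\mathbf F=\tfrac2{N_0}\big(\langle e_i,e_l\rangle\big).$$
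Thus $\mathbf C$ is the continuous-time version of the joint matrix in [2], with $\log b_k$ in place of $b_k$. The Cramér–Rao bound $\mathbf F^{-1}$ is the first-order covariance of the maximum-likelihood fit of a $K$-soliton.

As in [7], (P2) expresses $\mathbf C$ through the tangent vectors: $\mathbf C=(N_0/4)^2\boldsymbol\Omega\mathbf F\boldsymbol\Omega^{\mathrm T}$. It follows that $\mathbf{CF}=-(4\mathbf C\boldsymbol\Omega/N_0)^2$, whose eigenvalues are positive and come in equal pairs. We write them as $\nu_1^2\ge\dots\ge\nu_{2K}^2$ and call the $\nu_i>0$ the *noise factors*.

Each $\nu_i$ is the ratio of the two receivers' root-mean-square errors in a pair of principal directions. The $\nu_i$ are also the symplectic eigenvalues of $4\mathbf C/N_0$. We have
$$\det\mathbf C=\Big(\frac{N_0}4\Big)^{4K}\prod_i\nu_i^2,\qquad\Delta:=\tfrac12\log_2\det(\mathbf{CF})=2\sum_i\log_2\nu_i.\tag{5}$$
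The *loss* $\Delta$ is the difference, in bits, between the entropies of the two Gaussian errors. We write $\bar\nu=\frac1{2K}\sum_i\nu_i$.

## III. A Universal Bound

**Lemma 1.** *The $\nu_i$, each taken twice, are the nonzero singular values of $\Pi$. Their reciprocals are the singular values of the compression of $J$ to $V$. In particular, $\nu_i\ge1$.*

*Proof.* The nonzero eigenvalues of $\Pi^\dagger\Pi$ are those of the product of the two Gram matrices, which is $\mathbf{CF}$. For $y\in V$, the shortest $x$ with $\Pi x=y$ is the orthogonal projection of $y$ onto $JV$. This proves the second statement. ∎

Next, we read the noise factors from the noise in the *continuous* spectrum. The idea comes from quantum optics, where the two parts of a pure Gaussian state have the same nontrivial symplectic eigenvalues [12].

If $\mathbf u$ and $\mathbf w$ solve (1) at real points $\xi$ and $\zeta$, direct differentiation gives
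$$\partial_t(\mathbf w^{\mathrm H}\mathbf u)^2=-2j(\xi-\zeta)\big(u_1^2w_1^{*2}-u_2^2w_2^{*2}\big).\tag{6}$$
Take $\mathbf u=\mathbf v(\xi)$, and for $\mathbf w$ take first $\mathbf v(\zeta)$ and then $(v_2^*,-v_1^*)^{\mathrm T}(\zeta)$. Integrating over $t$ gives the usual orthogonality relations
$$AA^{\mathrm H}-BB^{\mathrm H}=1,\qquad AB^{\mathrm T}=BA^{\mathrm T}.\tag{7}$$
Since $R^\dagger f=A^{\mathrm T}f^*+B^{\mathrm H}f$, they imply
$$RJR^\dagger=-J,\qquad\Gamma f:=RR^\dagger f=f+2BB^{\mathrm H}f+2AB^{\mathrm T}f^*.\tag{8}$$
In particular, $R$ is onto and $\Gamma$ is invertible.

**Lemma 2.** *Let $S=\Gamma^{1/2}J\Gamma^{1/2}$. The $4K$ largest singular values of $S$ are the $\nu_i$, each taken twice. All the others equal $1$.*

*Proof.* Put $\Pi'=JR^\dagger JR$. By (8), $R\Pi'=R$, so $x-\Pi'x\in V$. Also $\Pi'x\in JV^\perp=(JV)^\perp$. Hence $\Pi'=1-\Pi$.

Write $R=\Gamma^{1/2}U$, where $U$ is unitary from $V^\perp$ onto $L^2(d\xi)$ and vanishes on $V$. Then $1-\Pi=JU^\dagger SU$. In the decomposition $V\oplus V^\perp$,
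$$\Pi=\begin{pmatrix}1&X\\0&0\end{pmatrix},\qquad1-\Pi=\begin{pmatrix}0&-X\\0&1\end{pmatrix}$$
for some operator $X$. Thus $S^\dagger S$ is unitarily equivalent to $1+X^\dagger X$, while $\Pi\Pi^\dagger=1+XX^\dagger$ on $V$. Now apply Lemma 1. ∎

**Theorem 1.** *Every $K$-soliton with simple eigenvalues satisfies*
$$0\le\sum_{i=1}^{2K}(\nu_i-1)\le\frac2\pi\iint|v_2(t,\xi)|^4\,dt\,d\xi<2K.\tag{9}$$

*Proof.* Put $\mathbf m=e^{j\xi t}\mathbf v$. From (1), $\partial_t(\mathbf m^{\mathrm H}\partial_\xi\mathbf m)=2j|v_2|^2$. The vector $\mathbf m$ runs from $(1,0)^{\mathrm T}$ to $(a,0)^{\mathrm T}$, so (3) gives the Levinson-type identity
$$\int|v_2|^2\,dt=L(\xi),\qquad\iint|v_2|^2\,dt\,d\xi=\pi K.\tag{10}$$
We have $|v_2|\le1$, and $0<|v_2|<1$ on a set of positive measure. Therefore $\|B\|_2^2=\pi^{-1}\iint|v_2|^4<K$. In particular, $\Gamma-1$ is compact.

Choose increasing finite-dimensional *complex* subspaces $H_n$ with dense union, and let $E_n$ be their orthogonal projections. Put
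$$\Gamma_n=1+E_n(\Gamma-1)E_n,\qquad S_n=\Gamma_n^{1/2}J\Gamma_n^{1/2}.$$
Then $S_n\to S$ in norm, and $S_n=J$ on $H_n^\perp$.

The operator $U_n=\Gamma_n^{-1/2}E_nR$ is a co-isometry onto $H_n$. By (8), $U_nJU_n^\dagger=S_n^{-1}$ on $H_n$. Hence all singular values of $S_n$ are at least $1$.

By the Cauchy–Schwarz inequality, the trace norm of $S_n$ on $H_n$ is at most the real trace of $\Gamma$ on $H_n$. Compute this trace in a basis of pairs $f,jf$. The antilinear term in (8) cancels within each pair, so the trace is at most $\dim_{\mathbb R}H_n+4\|B\|_2^2$.

The $4K$ largest singular values of $S_n$ therefore exceed $1$ by at most $4\|B\|_2^2$ in total. Letting $n\to\infty$ and using Lemma 2 gives $2\sum_i(\nu_i-1)\le4\|B\|_2^2$. ∎

The inequality of arithmetic and geometric means and (5) give the following.

**Corollary 1.** *Every $K$-soliton with simple eigenvalues satisfies $1\le\bar\nu<2$ and*
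$$\Big(\frac{N_0}4\Big)^{4K}\le\det\mathbf C<\Big(\frac{N_0}2\Big)^{4K},\qquad\Delta<4K,\qquad\mathbf F^{-1}\preceq\mathbf C\prec(2K+1)^2\mathbf F^{-1}.$$

## IV. The Pulse $K\operatorname{sech}t$

This $K$-soliton has $\lambda_k=j(k-\frac12)$ and amplitudes $b_k=\pm1$ of alternating sign [13]. Define positive weights $w_0,\dots,w_{2K-1}$ by
$$w_0^2=\frac K2,\qquad\frac{w_n^2}{w_{n-1}^2}=\begin{cases}n^2/(4K^2-n^2),&n\text{ odd},\\(4K^2-n^2)/n^2,&n\text{ even}.\end{cases}\tag{11}$$

**Theorem 2.** *Let $q=K\operatorname{sech}t$. The covariance matrix of the $\eta_k$ has eigenvalues $N_0w_n^2/2$ with $n$ even, and that of the $\xi_k$ has eigenvalues $N_0w_n^2/2$ with $n$ odd. Moreover, as $K\to\infty$,*
$$\sum_i(\nu_i-1)=O\big(K^{3/4}\sqrt{\log K}\big).$$
*In particular, $\bar\nu\to1$ and $\Delta/K\to0$.*

*Proof.* We use the orthonormal basis $p_n(t)=\sqrt{n+1/2}\,P_n(\tanh t)\operatorname{sech}t$, where $P_n$ is the Legendre polynomial. Let $\mathcal E_{\rm e}$ and $\mathcal E_{\rm o}$ be the real spans of the $p_n$ with $n<2K$ even and odd, respectively. Let $\mathcal E$ be their joint complex span, and let $P_\perp$ project onto $\mathcal E^\perp$. Define $Wp_n=w_np_n$.

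*Step 1: the eigenvalue gradients.* At $\lambda=j\eta$ the Jost solution is real. The functions $\rho=v_1^2+v_2^2$, $\sigma=v_1^2-v_2^2$ and $\tau=2v_1v_2$ satisfy
$$\rho'=2\eta\sigma,\qquad\sigma'=2\eta\rho+2q\tau,\qquad\tau'=-2q\sigma.$$
Up to a constant factor, this is the only solution that vanishes at $-\infty$. Indeed, the other products of solutions of (1) grow there or have $\tau$ tending to a nonzero constant.

Eliminating $\tau$ gives $\rho'=2\eta\sigma$ and $\mathcal D\sigma=2\eta\rho$, where $\mathcal D\sigma=\sigma'+4q\int_{-\infty}^tq\sigma$. The Legendre recurrences give
$$p_n'=d_np_{n-1}-d_{n+1}p_{n+1},\qquad\mathcal Dp_n=\tilde d_{n+1}p_{n+1}-\tilde d_np_{n-1},$$
the second for $n\ge1$, with
$$d_n=\frac{n^2}{\sqrt{4n^2-1}},\qquad\tilde d_n=\frac{4K^2-n^2}{\sqrt{4n^2-1}}.$$
Since $\tilde d_{2K}=0$, the map $(\rho,\sigma)\mapsto(\mathcal D\sigma,\rho')$ preserves $\mathcal E_{\rm e}\oplus\mathcal E_{\rm o}$. Conjugation by $W$ turns it into a symmetric tridiagonal matrix with zero diagonal and squared off-diagonal entries
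$$d_n\tilde d_n=\frac{n^2(4K^2-n^2)}{4n^2-1}.$$
Up to signs, this is the Jacobi matrix of the discrete Chebyshev polynomials, which are orthogonal for the uniform measure on $\{\pm1,\pm3,\dots,\pm(2K-1)\}$ [14].

Let $(f_k^{\rm e},f_k^{\rm o})$ be its eigenvector for the eigenvalue $2k-1=2\eta_k$, with both halves of unit norm. The $f_k^{\rm e}$ and the $f_k^{\rm o}$ are orthonormal bases of $\mathcal E_{\rm e}$ and $\mathcal E_{\rm o}$. Uniformity of the measure gives $|\langle f_k^{\rm e},p_0\rangle|=K^{-1/2}$.

By the uniqueness above, $(\rho,\sigma)$ at $\lambda_k$ is a multiple of $(Wf_k^{\rm e},Wf_k^{\rm o})$. From (4), $g_{\eta_k}=-\rho/\int\tau$ and $g_{\xi_k}=-j\sigma/\int\tau$. Thus, for some real $\gamma_k$,
$$g_{\eta_k}=\gamma_kWf_k^{\rm e},\qquad g_{\xi_k}=j\gamma_kWf_k^{\rm o}.\tag{12}$$
A phase rotation of $q$ shows that $\sum_ke_{\alpha_k}=jq$. By (P2), $\sum_kg_{\eta_k}=q/2=Kp_0/\sqrt2$. Applying $W^{-1}$ gives $\sum_k\gamma_kf_k^{\rm e}=\sqrt Kp_0$, so $|\gamma_k|=1$. We choose the signs of the eigenvectors so that $\gamma_k=1$. The first claim now follows from (12).

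*Step 2: the remaining tangent vectors.* We have [13]
$$D_{11}={}_2F_1\big(-K,K;\tfrac12-j\lambda;\tfrac{1+\tanh t}2\big),\qquad D_{21}=\partial_tD_{11}/q.$$
For real $\lambda$, the second column of $\mathbf D$ is $a(-D_{21}^*,D_{11}^*)^{\mathrm T}$. So the diagonal entries of $\mathbf D$ are polynomials of degree at most $K$ in $\tanh t$. The other entries are $\operatorname{sech}t$ times polynomials of degree at most $K-1$. Hence the off-diagonal entries of $(\partial_\lambda\mathbf D)\operatorname{adj}\mathbf D$ lie in $\mathcal E$.

At a fixed $t$, vary the $\lambda_k$ while holding the $\beta_k$ fixed. The rational matrix $\mathbf Y=\delta\mathbf D\,\mathbf D^{-1}$ vanishes at infinity and satisfies $\mathbf Y(\lambda^*)^{\mathrm H}=-\mathbf Y(\lambda)$. Its poles in the upper half-plane are simple and lie at the $\lambda_k$. The columns of $\operatorname{adj}\mathbf D(t,\lambda_k)$ are multiples of $(1,-\beta_k)^{\mathrm T}$, so differentiating (2) gives
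$$\operatorname*{Res}_{\lambda_k}\mathbf Y=-\frac{\delta\lambda_k}{a'(\lambda_k)}\big[(\partial_\lambda\mathbf D)\operatorname{adj}\mathbf D\big](t,\lambda_k).$$
Thus $\delta q=2j\lim\lambda Y_{12}$, as a function of $t$, lies in $\mathcal E$. Since $\log\beta_k=\kappa_k-2\eta_kt-j(\alpha_k-2\xi_kt)$, the chain rule, (P2) and (12) give, modulo $\mathcal E$,
$$e_{\eta_k}\equiv-2t\,e_{\kappa_k}=4tWf_k^{\rm o},\qquad e_{\xi_k}\equiv-2t\,e_{\alpha_k}=-4jtWf_k^{\rm e}.\tag{13}$$

*Step 3: the noise factors.* The eigenvalue gradients span $\Lambda=\mathcal E_{\rm e}\oplus j\mathcal E_{\rm o}$. We have $\mathcal E=\Lambda\oplus J\Lambda$, and $J\Lambda\subset V$ by (P2). For $x\in\Lambda$, the $\Lambda$-component of $\Pi x$ is $x$. Putting $Z=P_\perp\Pi|_\Lambda$, we get
$$V=J\Lambda\oplus\{x+Zx:x\in\Lambda\}.$$
Let $O$ be the isometry with $Of_k^{\rm e}=f_k^{\rm o}$. By (12) and (13),
$$Zx=4P_\perp tWOWx\quad(x\in\mathcal E_{\rm e}),\qquad Z(jx)=-4jP_\perp tWO^\dagger Wx\quad(x\in\mathcal E_{\rm o}).\tag{14}$$
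The first function is real and even, and the second is imaginary and odd. Hence $\langle JZx,Zx'\rangle=0$ on $\Lambda$.

Take an orthonormal basis $x_i$ of singular vectors of $Z$, with singular values $z_i$. The vectors $Jx_i$ and $(x_i+Zx_i)/\sqrt{1+z_i^2}$ form an orthonormal basis of $V$. In this basis, the compression of $J$ splits into $2\times2$ blocks with off-diagonal entries $\pm(1+z_i^2)^{-1/2}$. By Lemma 1,
$$\nu_i=\sqrt{1+z_i^2}\le1+z_i.\tag{15}$$

*Step 4: estimates.* Put $\mu_n=\sqrt{4K^2-n^2}$. Legendre's equation and an integration by parts give
$$\langle p_m,tp_n\rangle^2=\frac1{(m-n)^2}-\frac1{(m+n+1)^2}$$
for odd $m-n$. The product vanishes for even $m-n$. Therefore, for $n<2K$,
$$h_n:=\|P_\perp tp_n\|^2\le\sum_{i=2K-n}^{2K+n}i^{-2}\le\frac{2(2n+1)}{\mu_n^2}.$$
From (11),
$$w_{2i}^2=\frac K2\prod_{l=1}^i\frac{(2l-1)^2}{(2l)^2}\cdot\frac{2K-2l}{2K-2l+1}\cdot\frac{2K+2l}{2K+2l-1}.$$
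Applying $x^2\ge(x-1)(x+1)$ to the three denominators makes the products telescope. This gives $w_n^2\le\mu_n/(4(n+1))$ for even $n$. Since $\mu_{n-1}\le\sqrt2\mu_n$, it also gives $w_n^2\le n/(2\mu_n)$ for odd $n$. Hence
$$\sum_{\rm even}w_n^2=O(K\log K),\qquad\sum_{\rm odd}w_n^2h_n=O(\sqrt K),$$
$$\sum_{\rm odd}w_n^2=O(K),\qquad\sum_{\rm even}w_n^2h_n=O(1).$$
Each operator in (14) is a product of two Hilbert–Schmidt factors and an isometry. Consequently,
$$\sum_iz_i\le4\Big(\sum_{\rm odd}w_n^2h_n\sum_{\rm even}w_n^2\Big)^{1/2}+4\Big(\sum_{\rm even}w_n^2h_n\sum_{\rm odd}w_n^2\Big)^{1/2}=O\big(K^{3/4}\sqrt{\log K}\big).$$
Together with (15), this proves the theorem. ∎

## V. Pulses with Equal Spectral Amplitudes

We now extend the in-phase 2-soliton of [2] to high order. Call a sequence of $K$-solitons *tight* if, for every $\varepsilon>0$, some compact subset of the open upper half-plane contains all but $\varepsilon K$ of the eigenvalues for all large $K$.

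**Theorem 3.** *Fix $b\ne0$ and consider a tight sequence of $K$-solitons with $b_1=\dots=b_K=b$. Put*
$$\chi=\frac{|b|^2-1}{|b|^2+1},\qquad\nu_\pm=\sqrt{2+2\chi^2}\pm|\chi|.$$
*Then, as $K\to\infty$,*
$$\sum_{i\le K}|\nu_i-\nu_+|+\sum_{i>K}|\nu_i-\nu_-|=o(K).$$
*In particular, $\bar\nu\to\sqrt{2+2\chi^2}$ and $\Delta/K\to2\log_2(2+\chi^2)$.*

The limit does not depend on how the eigenvalues are distributed.

*Proof.* A phase rotation does not change the $\nu_i$, so let $b>0$. Put
$$s=\frac1{1+b^2},\qquad\mathbf u=(\sqrt{1-s},\sqrt s)^{\mathrm T},\qquad\mathbf u_\perp=(\sqrt s,-\sqrt{1-s})^{\mathrm T}.$$
By uniqueness in (2), $\mathbf D(0,\lambda)=\mathbf u\mathbf u^{\mathrm T}+a\,\mathbf u_\perp\mathbf u_\perp^{\mathrm T}$. Let $\mathbf y$ and $\mathbf z$ solve (1) with values $\mathbf u$ and $\mathbf u_\perp$ at $t=0$. Both are entire in $\lambda$, and
$$\mathbf v=\sqrt{1-s}\,\mathbf y+\sqrt s\,a\,\mathbf z,\qquad\boldsymbol\psi=\sqrt s\,\mathbf y-\sqrt{1-s}\,a\,\mathbf z.\tag{16}$$
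For real $\lambda$, we have $|\mathbf y|=1$ and $\mathbf z=(y_2^*,-y_1^*)^{\mathrm T}$.

Fix a small $\varepsilon>0$ and the corresponding compact set. Below, $c$ denotes absolute constants. The constants in $O(\cdot)$ may depend on $\varepsilon$, the compact set and $b$, but not on $K$.

Let $a_0$ and $L_0$ be defined as in (2) and (3), using only the eigenvalues in the compact set. Put
$$\ell(\xi)=(1-\varepsilon)L_0(\xi)\,1_{\{|\xi|\le\Xi\}},$$
where $\Xi$ is independent of $K$ and so large that $\int\ell\ge(1-3\varepsilon)\pi K$.

*Step 1: the solutions for $|t|\le\ell(\xi)$.* Write $\eta=\Im\lambda$. For $\eta\ge0$,
$$\Big|\frac{\lambda-\lambda_k}{\lambda-\lambda_k^*}\Big|^2=1-\frac{4\eta\eta_k}{|\lambda-\lambda_k^*|^2}.$$
So there is an $r>0$, independent of $K$ and of the real point $\xi$, such that $|a(\lambda)|\le e^{-2\eta\ell(\xi)}$ whenever $|\lambda-\xi|\le r$ and $\eta\ge0$.

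Put $\mathbf p(t,\lambda)=e^{-j\lambda|t|}\mathbf y(t,\lambda)$. Gronwall's inequality gives $|\mathbf y|,|\mathbf z|\le e^{|\eta t|}$. Hence $|\mathbf p|\le1$ for $\eta\le0$.

For $\eta\ge0$, we have $|\mathbf v|\le e^{-\eta|t|}$ when $t\le0$, and $|\boldsymbol\psi|\le e^{-\eta|t|}$ when $t\ge0$. Solving (16) for $\mathbf y$ gives
$$|\mathbf p|\le\frac{1+|a|e^{2\eta|t|}}{\min(\sqrt s,\sqrt{1-s})}.$$
Thus $\mathbf p=O(1)$ on the whole disc $|\lambda-\xi|\le r$ when $|t|\le\ell(\xi)$. Cauchy's estimate gives $\partial_\lambda\mathbf p=O(1)$ on the disc of half the radius.

This has two consequences. First, $\partial_t(\mathbf p^{\mathrm H}\partial_\xi\mathbf p)$ equals $2j|y_2|^2$ for $t<0$ and $-2j|y_1|^2$ for $t>0$. Since $\partial_\xi\mathbf p=0$ at $t=0$,
$$\int_{-\ell(\xi)}^0|y_2|^2\,dt+\int_0^{\ell(\xi)}|y_1|^2\,dt=O(1).\tag{17}$$
Second, let $\xi,\zeta$ be real, $d=\xi-\zeta$ and $|t|\le\ell(\zeta)$. Then $\mathbf y(t,\zeta)=e^{-jd|t|}\mathbf y(t,\xi)+O(|d|)$, the estimate being trivial for $|d|>r/2$. By (16),
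$$\begin{aligned}\mathbf y(\zeta)^{\mathrm H}\mathbf v(\xi)&=\sqrt{1-s}\,e^{jd|t|}+O(|d|),\\ \mathbf z(\zeta)^{\mathrm H}\mathbf v(\xi)&=\sqrt s\,a(\xi)e^{-jd|t|}+O(|d|).\end{aligned}\tag{18}$$

*Step 2: the operator $B$.* Let $G_-$ have kernel $y_1^{*2}/\sqrt\pi$ on $-\ell(\xi)<t<0$. Let $G_+$ have kernel $y_2^2/\sqrt\pi$ on $0<t<\ell(\xi)$. Both kernels are zero elsewhere. We claim that
$$B=s\,a^2G_-+(1-s)G_++E,\qquad\|E\|_2^2\le c\varepsilon K+o(K).\tag{19}$$
Indeed, $v_2=\sqrt{1-s}\,y_2-\sqrt s\,a\,y_1^*$. By (17), the two regions contribute $O(1)$ to $\|E\|_2^2$. By (17) and Cauchy–Schwarz, the integral of $|v_2|^2$ over them is
$$s\int\ell+(1-s)\int\ell+O(\sqrt K).$$
The identity (10) then leaves at most $3\pi\varepsilon K+O(\sqrt K)$ for the integral of $|v_2|^2$ outside them. Since $|v_2|^4\le|v_2|^2$, this proves (19).

*Step 3: a projection.* Let $H^2$ be the Hardy space of the upper half-plane, and let $P$ project onto $H^2\ominus aH^2$, which has complex dimension $K$. Define also an operator $Q$. Their kernels are
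$$P(\xi,\zeta)=\frac{a(\xi)a^*(\zeta)-1}{2\pi jd},\qquad Q(\xi,\zeta)=\frac{e^{2jd\ell(\zeta)}-1}{2\pi jd}.$$
Let $P_0$ be the corresponding projection for $a_0$. Then $\|P-P_0\|_2^2\le\varepsilon K$. Since $a_0(\xi)a_0^*(\zeta)=\exp(2j\int_\zeta^\xi L_0)$ and $L_0'=O(K)$,
$$\pi|P_0-Q|(\xi,\zeta)\le\min\big\{|d|^{-1},\ (L_0-\ell)(\zeta)+O(K|d|)\big\}.$$
For $|\zeta|\le\Xi$, the integral over $\xi$ of the square is at most $c(L_0-\ell)(\zeta)+O(\sqrt K)$. For $|\zeta|>\Xi$, we have $Q=0$ and $\int|P_0|^2d\xi=L_0(\zeta)/\pi$. Hence
$$\|P-Q\|_2^2\le c\varepsilon K+o(K).\tag{20}$$

*Step 4: the operator $\Gamma$.* Let $\|X\|_*$ be the sum of the $4K$ largest singular values of a real-linear operator $X$. This is a unitarily invariant norm. Write $X\approx X'$ if $\|X-X'\|_*\le c\sqrt\varepsilon K+o(K)$.

By (7), $(AA^{\mathrm H})^{1/2}-1$ has Hilbert–Schmidt norm at most $\|B\|_2<\sqrt K$. So $A$ is a contraction plus an operator of Hilbert–Schmidt norm at most $\sqrt K$. It follows that
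$$\|X\|_*+\|AX\|_*+\|BX\|_*\le c\sqrt K\,\|X\|_2.\tag{21}$$

Apply (6) to $\mathbf v(\xi)$ paired with $\mathbf y(\zeta)$, and then with $\mathbf z(\zeta)$. Integrate over $(-\ell(\zeta),0)$ and over $(0,\ell(\zeta))$, and evaluate the boundary terms by (18). This gives
$$\begin{aligned}AG_-^{\mathrm T}&\approx(1-s)Q,&BG_-^{\mathrm H}&\approx s\,a^2Q^*,\\AG_+^{\mathrm T}&\approx s\,a^2Q^*,&BG_+^{\mathrm H}&\approx(1-s)Q.\end{aligned}\tag{22}$$
Each relation omits two errors:

- The error in the boundary terms has kernel $O(\min\{1,|d|^{-1}\})$, supported in $|\zeta|\le\Xi$. Its Hilbert–Schmidt norm is $O(1)$.
- The other term in (6) gives $AX$ or $BX$, where $\|X\|_2=O(1)$ by (17).

Both errors are $O(\sqrt K)$ in $\|\cdot\|_*$ by (21).

The kernel of $P$ shows that $P^*=a^*Pa$. Put $P'=aPa^*=a^2P^*a^{*2}$, a projection orthogonal to $P$. From (19)–(22),
$$BB^{\mathrm H}\approx(1-s)^2P+s^2P',\qquad AB^{\mathrm T}\approx s(1-s)(P+P')a^2.$$
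By (8), $\Gamma\approx\Gamma_0$, where
$$\Gamma_0=1+2(1-s)^2P+2s^2P'+2s(1-s)(P+P')\mathcal C,\qquad\mathcal Cf=a^2f^*.$$

*Step 5: the singular values.* The conjugation $\mathcal C$ exchanges the ranges of $P$ and $P'$. For each $f$ in an orthonormal basis of the range of $P$, use coordinates $(x_1,x_2)\in\mathbb C^2$ for the vector $x_1f+x_2^*\,\mathcal Cf$. In these coordinates, $J=j\operatorname{diag}(1,-1)$ and $\Gamma_0$ is
$$\mathbf M=\begin{pmatrix}1+2(1-s)^2&2s(1-s)\\2s(1-s)&1+2s^2\end{pmatrix}.$$
In particular, $1\preceq\Gamma_0\preceq3$.

The matrix $\operatorname{diag}(1,-1)\mathbf M$ has trace $2\chi$ and determinant $-(2+\chi^2)$. Its eigenvalues have moduli $\nu_\pm\ge1$. Hence $S_0=\Gamma_0^{1/2}J\Gamma_0^{1/2}$ has singular values $\nu_+$ and $\nu_-$, each with real multiplicity $2K$, and all others equal to $1$.

It remains to compare $S$ with $S_0$. The compact self-adjoint operator $Y=\Gamma^{1/2}-\Gamma_0^{1/2}$ solves $\Gamma^{1/2}Y+Y\Gamma_0^{1/2}=\Gamma-\Gamma_0$. Thus
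$$Y=\int_0^\infty e^{-x\Gamma^{1/2}}(\Gamma-\Gamma_0)e^{-x\Gamma_0^{1/2}}\,dx\approx0,$$
$$Y^2=\Gamma-\Gamma_0-Y\Gamma_0^{1/2}-\Gamma_0^{1/2}Y\approx0.$$
Horn's inequality [15] gives $\|YJY\|_*\le\|Y^2\|_*$. Therefore
$$S-S_0=YJ\Gamma_0^{1/2}+\Gamma_0^{1/2}JY+YJY\approx0.$$
By Mirsky's inequality [15], the $\ell^1$ distance between the $4K$ largest singular values of $S$ and of $S_0$ is at most $\|S-S_0\|_*$. It applies after compression to a finite-dimensional space containing the relevant singular vectors. Now use Lemma 2, let $K\to\infty$, and then let $\varepsilon\to0$. ∎

Letting $|b|\to\infty$ in Theorem 3 and combining it with Theorems 1 and 2 determines both extremes.

**Corollary 2.** *Over all multi-solitons of all orders with simple eigenvalues,*
$$\inf\bar\nu=1,\qquad\sup\bar\nu=2.$$
*The loss per real parameter, $\Delta/(4K)$, has infimum $0$. Its supremum lies between $\frac12\log_23\approx0.79$ and $1$.*

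## VI. Examples and Checks

### A. Low Orders

For $K=1$, (14) and (15) give $\nu_1=\sqrt{12+\pi^2}/3$ and $\nu_2=\pi/3$. These are the known number–phase and position–momentum uncertainty factors [5]. In this case, the first nontrivial inequality in (9) reads $0.606\le2/3$.

Fig. 4 of [2] gives a simulated joint covariance for a 2-soliton. A hand calculation from its data, neglecting the small correlations between real and imaginary parts, gives $(\det\mathbf C)^{1/8}\approx1.4\,N_0/4$. This lies within the range of Corollary 1. We ran no new simulations.

### B. Equal Versus Alternating Phases

Take $\lambda_k=j(k-\frac12)$. With alternating amplitudes, the pulse is $K\operatorname{sech}t$. By Sec. IV, the eigenvalue variances sum to $O(N_0K\log K)$, and the loss is $o(K)$ bits.

Now take all $b_k=1$. Then $|\mathbf v(0,\lambda_K)|^2=1/2$ and $|\mathbf v(t,\lambda_K)|\ge|\mathbf v(0,\lambda_K)|e^{-\eta_K|t|}$. From (4),
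$$\mathbb E|\delta\lambda_K|^2=N_0\frac{\int(|v_1|^4+|v_2|^4)\,dt}{|a'(\lambda_K)|^2}\ge\frac{N_0}8\binom{2K-2}{K-1}^2,$$
which grows exponentially.

Rescaling time by $K$ leaves the $\nu_i$ unchanged, by Lemma 1, and makes this sequence tight. Theorem 3 with $\chi=0$ then gives
$$(\det\mathbf C)^{1/(4K)}\to\sqrt2\,N_0/4.$$
The in-phase penalty observed in [2] is therefore exponential for a single eigenvalue. For the joint noise, it tends to exactly half a bit per real parameter.

## VII. Conclusion

To first order in AWGN, the joint noise volume of the discrete spectrum of a multi-soliton with simple eigenvalues is fixed up to a universal factor per parameter. Large variances are offset by correlations, so a pulse with fragile eigenvalues need not be a poor choice when the constellation and detector use the full covariance matrix. The mean noise factor lies in $[1,2)$, and both constants are optimal.

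We have not determined the best constant for the determinant. Theorem 3 shows that the bound $(\det\mathbf C)^{1/(4K)}<N_0/2$ cannot be lowered below $\sqrt3\,N_0/4$. We conjecture that this smaller value is the true supremum. Pulses with a continuous spectrum, distributed noise and higher-order noise effects are not covered by our results.
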